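# Ridgeless Rerandomization: Double Descent and Benign Overfitting in Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerandomization improves the precision of an experiment by discarding assignments with poor covariate balance. Its usual criterion, the Mahalanobis distance, takes the same value for every assignment once there are $K\ge N-1$ covariates for $N$ units. Ridge rerandomization repairs this with a penalty. We ask what happens when the penalty is sent back to zero. The limit is a nondegenerate design, which accepts an assignment when the affine hulls of the two groups are close. We call it ridgeless rerandomization. For Gaussian covariates, equal groups and a fixed acceptance probability, we analyze every penalty, including zero, with no restriction on the dimension or the covariance spectrum. Without a penalty, the variance reduction vanishes for all outcomes when $1\ll K\ll N^2$, and it can return at $K\asymp N^2$. For equicorrelated covariates the variance follows a double descent curve that is symmetric under $K\mapsto N^2/K$. We also give necessary and sufficient conditions for matching an oracle that knows the leading population components. Without a penalty, the remaining components must have effective rank much larger than $N^2$. The corresponding threshold for benign overfitting in regression is $N$.

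## 1 Introduction

A randomized experiment can produce treatment groups that differ noticeably in their covariates. Morgan and Rubin (2012) showed that redrawing the assignment until the Mahalanobis distance between the groups is small makes the mean-difference estimator more precise, and Li, Ding and Rubin (2018) developed the large-sample theory. The benefit fades as covariates are added. Branson and Shao (2021) therefore proposed adding a ridge penalty to the covariance matrix in the distance, and they found substantial gains in simulations with up to 90 covariates and 100 units.

Zhang, Yin and Rubin (2024) proposed balancing only the leading principal components, and Schindl and Branson (2024) treated general quadratic criteria. Wang and Li (2022) allowed the number of covariates $K$ to diverge, though much more slowly than the sample size $N$. These analyses rest on a Normal approximation to the vector of covariate mean differences. Harshaw et al. (2024) and Cytrynbaum (2026) handle many covariates with designs of a different kind.

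In regression, the penalty can sometimes be dropped. Ridge regression has a useful limit at zero penalty when $K>N$. Its risk can descend a second time as $K$ grows (Belkin et al., 2019; Hastie et al., 2022), and it can be nearly optimal, which is known as benign overfitting (Bartlett et al., 2020). Spiess, Imbens and Venugopal (2023) and Shen et al. (2023) studied such interpolators as estimators of causal effects. To our knowledge, the question has not been raised for designs. *Does ridge rerandomization have a ridgeless limit, and when does that limit work?*

We show that the limit exists, and we determine when it works for Gaussian covariates. Our main tool is an equivalence: in any dimension, ridge rerandomization acts like a noisy rule on the population principal components, with an implicitly enlarged penalty. The equivalence shows that the second descent starts at $K\approx N$, as in regression, but yields a nonvanishing gain only once $K$ is of order $N^2$.

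Several ingredients have precedents. The implicit penalty is the effective regularization of ridge regression, whose dimension-free theory is due to Cheng and Montanari (2024). The balance criterion is a monotone function of a regularized Hotelling statistic. Chen et al. (2011) and Li et al. (2020) studied that statistic for $K\asymp N$, bounded spectrum and positive penalty, and our Theorem 4.2 parallels the local power formulas of Li et al. (2020) and Bai and Saranadasa (1996). Those results concern repeated sampling with fixed group labels. A design requires the distribution over assignments given the covariates, and our question also requires zero penalty, unbounded spectra and $K\gg N$.

Section 2 sets up notation and Section 3 reviews ridge rerandomization. Section 4 defines the ridgeless design and states the results. Section 5 works out the equicorrelated model, and Section 6 discusses limitations. Proofs are in the Appendix.

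## 2 Notation

There are $N$ units, half of which are treated, and $n=N-1$. The rows of the $N\times K$ covariate matrix $\mathbf x$ are i.i.d. Gaussian with covariance $\Omega$, whose eigenvalues are $\omega_1\ge\dots\ge\omega_K>0$. Limits are taken as $N\to\infty$. The quantities $K$, $\Omega$ and the penalty $\lambda$ are nonrandom and may depend on $N$ in any way. The acceptance probability $p\in(0,1)$ is fixed, and constants $C$ depend only on $p$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

We identify the vectors in $\mathbb R^N$ that sum to zero with $\mathbb R^n$. Let $z_k$ be the centered vector of the units' standardized scores on the $k$th population principal component. The $z_k$ are i.i.d. $\mathcal N(0,I_n)$, and the Gram matrix of the centered covariates is
$$G=\sum_k\omega_kz_kz_k^\top .$$
For $k>K$, we put $\omega_k=0$ and let $z_k$ be further independent $\mathcal N(0,I_n)$ vectors.

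An assignment $W\in\{0,1\}^N$ corresponds to the unit vector $u=(2W-\mathbf 1_N)/\sqrt N$, and $\mathcal U$ is the set of these vectors. Complete randomization makes $u$ uniform on $\mathcal U$, with $\mathbb E\,uu^\top=I_n/n$.

## 3 Review of Ridge Rerandomization

Let $Y_i(1),Y_i(0)$ be the potential outcomes, $\tau$ their average difference, and $\hat\tau$ the mean-difference estimator. If $y\neq0$ is the centered vector of the values $\{Y_i(1)+Y_i(0)\}/2$, then $\hat\tau-\tau=2y^\top u/\sqrt N$. All designs below are symmetric under $u\mapsto-u$, so $\hat\tau$ is unbiased. The *gain* of a design is its proportional reduction in variance relative to complete randomization:
$$\Delta(y)=1-n\,\mathbb E\big[(v^\top u)^2\mid u\text{ accepted}\big],\qquad v=y/\|y\|.$$
This expectation is over the assignment only. Statements in probability refer to the sampling of the units.

Let $\Sigma$ be the covariance of the mean difference $\bar{\mathbf x}_T-\bar{\mathbf x}_C$ under complete randomization. Ridge rerandomization accepts the fraction $p$ of assignments with the smallest values of
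$$M_\lambda=(\bar{\mathbf x}_T-\bar{\mathbf x}_C)^\top(\Sigma+\lambda I_K)^{-1}(\bar{\mathbf x}_T-\bar{\mathbf x}_C).$$
Assignments at the threshold are accepted with a common probability that makes this fraction exact.

Suppose that the mean difference is Normal and that $\Sigma$ has eigenvalues $\lambda_j>0$. Branson and Shao (2021) showed that the variance along the $k$th sample principal component is then multiplied by
$$\mathbb E\Big[Z_k^2\;\Big|\;\sum_j\frac{\lambda_j}{\lambda_j+\lambda}Z_j^2\le q\Big].\tag{1}$$
Here and below, the $Z_j$ are i.i.d. $\mathcal N(0,1)$, and $q$ is the $p$-quantile of the variable it bounds. For $\lambda=0$, (1) is the factor $\nu_K=\mathbb E[\chi^2_K\mid\chi^2_K\le q]/K$ of Morgan and Rubin (2012).

## 4 Ridgeless Rerandomization

Put $\mu=Nn\lambda/4$ and $R=(G+\mu I)^{-1}$. If $X$ is the centered covariate matrix, then $\bar{\mathbf x}_T-\bar{\mathbf x}_C=2X^\top u/\sqrt N$ and $\Sigma=4X^\top X/(Nn)$. Hence $M_\lambda=n-n\mu\,u^\top Ru$. For $\lambda>0$, the design therefore accepts the smallest values of $u^\top Au$, where
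$$A=I-\frac{nR}{\operatorname{tr}R}.\tag{2}$$
This matrix has a limit as $\lambda\downarrow0$, which we use to define the design at $\lambda=0$. For $K<n$, the result is Mahalanobis rerandomization. For $K\ge n$, we call it *ridgeless rerandomization*.

**Lemma 4.1 (The ridgeless limit).** *Let $K\ge n$. Almost surely, the Mahalanobis distance computed with the pseudoinverse of $\Sigma$ equals $n$ for every assignment. Nevertheless, for all sufficiently small $\lambda\ge0$, ridge rerandomization accepts the fraction $p$ of assignments with the smallest distance between the affine hull of the treated covariate vectors and that of the controls.*

In classification and clustering, this distance is called the maximal data piling distance (Ahn and Marron, 2010; Ahn, Lee and Yoon, 2012).

### 4.1 Properties of Ridge and Ridgeless Rerandomization

Define the implicit penalty $\kappa>0$ and the weights $h_k$ by
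$$\frac\mu\kappa+\sum_kh_k=n,\qquad h_k=\frac{\omega_k}{\omega_k+\kappa}.\tag{3}$$
If $\lambda=0$ and $K\le n$, we take the limiting values $\kappa=0$ and $h_k=\mathbf 1(k\le K)$. Let
$$D=\sum_kh_k^2,\qquad m=n-D,\qquad \eta_k=h_k\sqrt{\frac1D-\frac1n}.$$
The replacement for (1) is
$$d_k=\mathbb E[Z_k^2\mid Q\le q],\qquad Q=\sum_{k\ge1}\eta_k(Z_k^2-1)+\Big\{2\Big(1-\sum_{k\geq 1}\eta_k^2\Big)\Big\}^{1/2}Z_0.\tag{4}$$
The variable $Q$ has variance 2. A fraction $1-\sum_k\eta_k^2=D/n$ of this variance comes from the noise $Z_0$.

Let $\hat\rho_k(y)$ be the sample correlation between $y$ and $z_k$, and let $J=\lfloor\sqrt N\rfloor$.

**Theorem 4.1 (Variance reduction in any dimension).** *Let $\lambda\ge0$. If $m\to\infty$, then*
$$\sup_{y\ne0}\Big|\Delta(y)-\sum_{k\le J}(1-d_k)\hat\rho_k(y)^2\Big|\xrightarrow{P}0.$$
*If $m$ is bounded, then $\sup_{y\ne0}\Delta(y)\xrightarrow{P}0$.*

The two cases cover every sequence, after passing to subsequences. No outcome model or additivity assumption is needed. The second statement is one-sided because the design can do harm there. For example, when $K=n-1$ and $\lambda=0$, it selects for *imbalance* in the one direction orthogonal to the covariates.

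When the gain tends to zero, we can find its leading term. Call the outcome *Gaussian* if the pairs consisting of a unit's covariates and $\{Y_i(1)+Y_i(0)\}/2$ are i.i.d. and jointly Gaussian. Let $\rho_k$ be the population version of $\hat\rho_k(y)$. Put $c_p=\sqrt2\,\phi(\zeta_p)/p$, where $\phi$ and $\zeta_p$ are the standard Normal density and $p$-quantile.

**Theorem 4.2 (Small gains).** *If the outcome is Gaussian, $m\to\infty$ and $\eta_1\to0$, then*
$$\Delta(y)=c_p\sum_k\rho_k^2\eta_k+o_P(\eta_1)+O_P(N^{-1}).$$

The single number $\eta_1$ decides whether any outcome benefits in the limit.

**Corollary 4.1 (When no outcome benefits).** *We have $\sup_y\Delta(y)\xrightarrow{P}0$ if and only if $\eta_1\to0$. In particular, this holds for every sequence $\Omega$ if*
$$\lambda=0,\qquad K\to\infty,\qquad K/N^2\to0 .$$

Thus no amount of collinearity rescues the unpenalized design in this range. Section 5 shows that the order $N^2$ is sharp.

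### 4.2 Guidelines for Choosing $\lambda$

Fix $r\ge1$ and suppose that $K>r$. An oracle who knew the first $r$ population components could apply Mahalanobis rerandomization to them alone. We call a design *$r$-benign* if it has the same limiting gain:
$$\sup_{y\neq0}\Big|\Delta(y)-(1-\nu_r)\sum_{k\le r}\hat\rho_k(y)^2\Big|\xrightarrow{P}0.$$
Let
$$T_r=\sum_{k>r}\omega_k,\qquad S_r=\sum_{k>r}\omega_k^2,\qquad \kappa_r=\frac{N\lambda}4+\frac{T_r}n .$$

**Theorem 4.3 (Benign designs).** *Ridge rerandomization with penalty $\lambda\ge0$ is $r$-benign if and only if*
$$\text{(i) }\ \frac{S_r}{\omega_r^2}\to0,\qquad\text{(ii) }\ \frac{S_r}{\kappa_r^2}\to0,\qquad\text{(iii) }\ \Big(1-\frac{\omega_r}{\omega_1}\Big)\frac{\kappa_r}{\omega_r+\kappa_r}\to0 .$$
*For $\lambda=0$, condition* (ii) *says that $T_r^2/S_r\gg N^2$.*

Condition (i) concerns the covariates alone. Condition (ii) bounds the penalty from below. Condition (iii), which is vacuous for $r=1$, bounds it from above so that the leading components receive equal weight.

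The ratio $T_r^2/S_r$ is an effective rank of Bartlett et al. (2020), whose condition for benign overfitting requires it to be much larger than $N$. The extra factor of $N$ has a simple explanation. In both problems, the minor components contribute about $N^2S_r/T_r^2$ to $D$. The variance term in the risk of ridge regression is proportional to $D/(n-D)$ (Cheng and Montanari, 2024), so regression needs only $D=o(N)$. In rerandomization, this contribution competes in (4) with just $r$ leading terms, so it must tend to zero.

### 4.3 Connections to Principal Component Rerandomization

Branson and Shao (2021) describe their design as a soft-thresholding counterpart of balancing the leading sample components. For weak factors, the two designs behave very differently.

**Corollary 4.2 (Soft and hard thresholding).** *Suppose that $\omega_2+\sqrt{S_1/N}\ll\omega_1\ll\sqrt{S_1}$. Then ridge rerandomization has $\sup_y\Delta(y)\xrightarrow{P}0$ for every sequence of penalties, whereas rerandomization on the first sample principal component is 1-benign.*

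For example, this applies when $K=N$, $\omega_2=\dots=\omega_K=1$ and $1\ll\omega_1\ll\sqrt N$.

## 5 The Equicorrelated Model

Branson and Shao (2021) simulate standardized Gaussian covariates with a common correlation $\gamma$, together with a Gaussian outcome whose slopes are all equal. We can evaluate this model analytically and continue it past $K=N$. Fix $\gamma\in(0,1)$, and suppose that the squared multiple correlation $\rho^2$ between outcome and covariates is bounded away from zero.

**Corollary 5.1 (Double descent).** *In this model, let $\lambda=0$.*

(a) *If $K\to\infty$, $|K-N|\to\infty$ and $K/N^2\to0$, then*
$$\Delta(y)=\{1+o_P(1)\}\,c_p\,\rho^2\sqrt{\frac1{K_*}-\frac1N},\qquad K_*=\min\Big(K,\frac{N^2}K\Big).$$

(b) *If $K/N^2\to\xi\in(0,\infty]$, then*
$$\Delta(y)=\rho^2\Big(1-\mathbb E\big[Z_1^2\mid Z_1^2+\sqrt{2/\xi}\,Z_0\le q\big]\Big)+o_P(1).$$

At a given $\rho^2$, balancing a few covariates lowers the variance of $\hat\tau$. The variance climbs back toward that of complete randomization as $K$ approaches $N$, and then it descends again. In the range (a), $K$ covariates are as effective as $N^2/K$ covariates. When $K\gg N^2$, the gain reaches the oracle value $\rho^2(1-\nu_1)$.

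Theorem 4.3 also shows how much penalty is needed here. As $K\to\infty$, the design is 1-benign exactly when
$$\frac{N\lambda}{\sqrt K}+\frac{\sqrt K}N\to\infty .$$
For comparison, the tuning procedure of Branson and Shao usually selected $\lambda=0.01$. With $N=100$, $K=90$ and $\gamma=0.5$, this gives $S_1/\kappa_1^2\approx45$. The asymptotic theory thus points to a much larger penalty when the aim is to balance the common factor.

## 6 Discussion and Conclusion

Ridge rerandomization has a nondegenerate limit at zero penalty even where the Mahalanobis distance carries no information. Many minor components can take the place of an explicit penalty, as they do in regression (Kobak, Lomond and Sanchez, 2020), but a design needs many more of them. In the range $1\ll K\ll N^2$, a nonvanishing gain requires an explicit penalty.

Our proofs use the rotational invariance of Gaussian samples. Some distributional assumption is unavoidable. Appending the $N$ columns of $\sqrt\mu\,I_N$ to any covariate matrix turns the ridgeless design into a ridge design for the original matrix, so Corollary 4.1 cannot hold for arbitrary fixed covariates. We have not treated unequal groups, data-dependent penalties, or $p\to0$. It would be useful to know how far a vanishing acceptance probability lowers the $N^2$ threshold.

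## 7 Appendix

For a nonzero symmetric matrix $B$ and $g\sim\mathcal N(0,I_n)$, define
$$\Psi(B)=I-\mathbb E[gg^\top\mid g^\top Bg\le q].$$
This is unchanged by positive rescaling of $B$. Section 7.2 expresses the gain through $\Psi$, Section 7.3 analyzes $\Psi$, and Sections 7.4 and 7.5 analyze $A$.

We write $B^\circ=B-(\operatorname{tr}B/n)I$. If $\theta$ is uniform on the unit sphere of $\mathbb R^n$, then
$$\mathbb E(\theta^\top B^\circ\theta)^2=\frac{2\|B^\circ\|_F^2}{n(n+2)}.\tag{5}$$

### 7.1 Proof of Lemma 4.1

Almost surely $G=XX^\top$ is invertible, so the pseudoinverse distance is $n\,u^\top X(X^\top X)^+X^\top u=n$.

Differences between points of the two affine hulls are exactly the vectors $X^\top c$ with $c\in\mathbb R^n$ and $c^\top u=2/\sqrt N$. The squared distance between the hulls is therefore $\min c^\top Gc=4/(Nu^\top G^{-1}u)$.

For $u'\ne\pm u$, the difference $u^\top G^{-1}u-u'^\top G^{-1}u'$ is a rational function of the $z_k$. It is not identically zero, since $G$ ranges over all positive definite matrices. Hence it is almost surely nonzero. As $R\to G^{-1}$ and $\mathcal U$ is finite, the rankings of assignments agree for all small $\lambda$. ∎

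### 7.2 Replacing the Assignments by the Sphere

**Lemma 7.1.** *Let $A\neq0$ be any traceless symmetric matrix, depending on the $z_k$, that becomes $OAO^\top$ when every $z_k$ is replaced by $Oz_k$ with $O$ orthogonal. Consider the design that accepts the fraction $p$ of assignments with the smallest $u^\top Au$. There is a scalar $a$ with $|a|\le C\|A\|_F/n$ such that*
$$\sup_{y\ne0}\big|\Delta(y)-v^\top\Psi(A-aI)v\big|=O_P(N^{-1/2}).$$
*For a Gaussian outcome, the error is $O_P(N^{-9/8})$.*

*Proof.* A complete randomization can be generated by pairing the units at random and tossing a coin in each pair. Khintchine's inequality then gives
$$\mathbb E(\sqrt n\,v^\top u)^8\le C\quad\text{for every unit vector }v.\tag{6}$$

Let $f$ be a bounded function on the sphere with spherical harmonic components $f_\ell$, and let $O$ be a Haar orthogonal matrix. The addition theorem (Atkinson and Han, 2012, Chapter 2) gives the standard variance formula for a randomly rotated point set:
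$$\mathbb E\Big(\frac1{|\mathcal U|}\sum_{u\in\mathcal U}f(Ou)-\mathbb Ef(\theta)\Big)^2=\sum_{\ell\ge1}\mathbb Ef_\ell(\theta)^2\;\mathbb EP_\ell(x).\tag{7}$$
Here $x=u^\top u'$ for two independent complete randomizations. The normalized Gegenbauer polynomial is $P_\ell(x)=\mathbb E_V(x+\mathrm i\sqrt{1-x^2}\,V)^\ell$, where $V$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$.

Odd terms vanish because $x$ is symmetric. The hypergeometric distribution gives
$$\mathbb Ex^2=\frac1n,\qquad\mathbb Ex^4=\frac{3N-8}{N(N-1)(N-3)}=\frac3{n^2}+O(n^{-3}).$$
Since
$$P_2(x)=\frac{nx^2-1}{n-1},\qquad P_4(x)=x^4-\frac{6x^2(1-x^2)}{n-1}+\frac{3(1-x^2)^2}{n^2-1},$$
we have $\mathbb EP_2(x)=0$ and $\mathbb EP_4(x)=O(n^{-3})$. For every $\ell\ge6$, (6) gives $\mathbb E|P_\ell(x)|\le\mathbb E(x^2+V^2)^3\le Cn^{-3}$. Thus (7) is at most $Cn^{-3}\mathbb Ef(\theta)^2$. Summing over entries extends this bound to matrix-valued $f$.

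Let $a$ be the $p$-quantile of $\theta^\top A\theta$, and put $\pi_*(\theta)=\mathbf 1(\theta^\top A\theta\le a)$. The bound on $a$ follows from (5) and Chebyshev's inequality. An independent Haar rotation preserves the law of the $z_k$, jointly with $y$ if the outcome is Gaussian. We can therefore apply (7), conditionally on the unrotated data, to
$$\pi_*(\theta),\qquad n\theta\theta^\top\pi_*(\theta),\qquad n(v^\top\theta)^2\pi_*(\theta),$$
the last only for a Gaussian outcome. Their averages over $\mathcal U$ differ from their spherical averages by $O_P(N^{-3/2})$, $O_P(N^{-1/2})$ in Frobenius norm, and $O_P(N^{-3/2})$, respectively.

Let $\pi$ be the acceptance function of the actual design. Both $\pi$ and $\pi_*$ threshold the same statistic, so $\pi-\pi_*$ does not change sign on $\mathcal U$. Hence $\mathbb E_u|\pi-\pi_*|=O_P(N^{-3/2})$. By (6) and Hölder's inequality,
$$\sup_{\|v\|=1}\mathbb E_u\big[n(v^\top u)^2|\pi-\pi_*|\big]=O_P(N^{-9/8}).$$
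Finally, $\|g\|$ and $g/\|g\|$ are independent, so $n\mathbb E[\theta\theta^\top\pi_*(\theta)]/p=I-\Psi(A-aI)$. ∎

### 7.3 Conditioning on a Gaussian Quadratic Form

We use three facts. First, a polynomial $Y$ of degree at most two in Gaussian variables, with variance at least 1, satisfies $\sup_x\mathbb P(|Y-x|\le\epsilon)\le C\sqrt\epsilon$ (Carbery and Wright, 2001). In particular, weak limits of such variables have no atoms.

Second, suppose that $(Y_N,V_N)$ converges in law to $(Y,V)$, that $Y_N$ and $Y$ have no atoms, and that $V_N^2$ is uniformly integrable. Then
$$\mathbb E[V_N^2\mid Y_N\le q]\to\mathbb E[V^2\mid Y\le q].\tag{8}$$
Indeed, the thresholds are bounded, and each of their limit points is a $p$-quantile of $Y$.

Third, size-biasing turns $\chi_1^2$ into $\chi_3^2$. If $Y$ is $\alpha Z_1^2$ plus a variable independent of $Z_1$, it follows that
$$p\big(1-\mathbb E[Z_1^2\mid Y\le q]\big)=\mathbb P(Y\le q)-\mathbb P(Y+\alpha\chi_2^2\le q),\tag{9}$$
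where $\chi^2_2$ is independent of $Y$. With the first fact, this gives
$$0\le1-d_k\le C\sqrt{\eta_k}.\tag{10}$$

**Lemma 7.2.** *Let $B$ be a sequence of nonrandom symmetric matrices with $\|B\|_F\to1$.*

(a) *If $B\preceq o(1)I$, then $\Psi(B)\preceq o(1)I$.*

(b) *If $\|B\|\to0$, there are scalars $c\to c_p$ such that eventually $-CB^2\preceq\Psi(B)-cB\preceq CB^2$.*

(c) *Let $\eta_1\ge\eta_2\ge\dots\ge0$ be any weights with $\sum_k\eta_k^2\le1$, and define $d_k$ by* (4). *If $e_1,\dots,e_J$ are orthonormal and $\|B-\sum_{k\le J}\eta_ke_ke_k^\top\|\to0$, then*
$$\Big\|\Psi(B)-\sum_{k\le J}(1-d_k)e_ke_k^\top\Big\|\to0.$$

*Proof.* By sign symmetry, $\Psi(B)$ is diagonal in an eigenbasis of $B$. The entry for an eigenvalue $\alpha$ is given by (9), with $Y=g^\top Bg-\operatorname{tr}B$. It is nonpositive if $\alpha\le0$ and at most $C\sqrt\alpha$ otherwise. This proves (a).

In (b), $Y$ converges in law to $\mathcal N(0,2)$. Once $\|B\|\le\|B\|_F/4$, concavity of the logarithm bounds the modulus of its characteristic function:
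$$\prod_j(1+4s^2\alpha_j^2)^{-1/4}\le\big(1+s^2\|B\|_F^2/4\big)^{-4}.$$
By Fourier inversion, the density $f$ of $Y$ converges uniformly and has a uniformly bounded derivative. The right side of (9) is thus $2\alpha f(q)+O(\alpha^2)$, and $2f(q)/p\to c_p$.

For (c), take any sequence of unit vectors $v$, and put $b_k=v^\top e_k$. For small $|s|$,
$$\log\mathbb Ee^{sY+wv^\top g}=\sum_{j\ge2}\frac{(2s)^j}{2j}\operatorname{tr}B^j+\frac{w^2}2\sum_{j\ge0}(2s)^jv^\top B^jv .$$
We have $\operatorname{tr}B^2\to1$, and $v^\top B^jv=\sum_{k\le J}b_k^2\eta_k^j+o(1)$ for $j\ge1$. For $j\ge3$, the inequality
$$|\operatorname{tr}B^j-\operatorname{tr}\tilde B^j|\le j\|B-\tilde B\|\max(\|B\|_F,\|\tilde B\|_F)^{j-1}$$
and the bound $\eta_J\le J^{-1/2}$ give $\operatorname{tr}B^j=\sum_k\eta_k^j+o(1)$.

Now let $V=\sum_{k\le J}b_kZ_k+(1-\sum_{k\le J}b_k^2)^{1/2}Z'$, where $Z'$ is another independent standard Normal. By the preceding estimates, the moment generating functions of $(Y,v^\top g)$ and $(Q,V)$ are bounded and differ by $o(1)$ near the origin. The two pairs therefore have the same limit along any subsequence on which either converges. Since $\mathbb E[V^2\mid Q\le q]=1-\sum_{k\le J}b_k^2(1-d_k)$, the claim follows from (8). ∎

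By passing to almost surely convergent subsequences, the lemma also applies to random matrices, with convergence in probability.

### 7.4 The Resolvent

Write $t=\operatorname{tr}R$. The next lemma needs no lower bound on the penalty and no regularity of the spectrum.

**Lemma 7.3.** *If $\mu>0$ and $m\to\infty$, then $\mathbb E(\kappa t)^3=O(1)$ and*
$$\kappa t\xrightarrow{P}1,\qquad m\kappa^2\operatorname{tr}R^2\xrightarrow{P}1,\qquad\sqrt m\,\kappa\|R\|\xrightarrow{P}0.$$

*Proof.* Divide $\mu$ and all $\omega_k$ by $\kappa$, so that $\kappa=1$. Define
$$\Phi(s)=\mu s+\sum_k\frac{\omega_ks}{1+\omega_ks}-n.$$
Then $\Phi(1)=0$ and $m=\mu+\sum_kh_k(1-h_k)$. Consequently,
$$\frac m{\max(1,s)}\le\frac{\Phi(s)}{s-1}=\mu+\sum_k\frac{\omega_k}{(1+\omega_k)(1+\omega_ks)}\le\frac m{\min(1,s)}.\tag{11}$$

*Step 1: integration by parts.* Differentiating with respect to $z_k$ gives
$$\operatorname{div}(Rz_k)=t-\omega_kt\,z_k^\top Rz_k-\omega_kz_k^\top R^2z_k,\qquad\nabla t=-2\omega_kR^2z_k .$$
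For a smooth function $\psi$, let $f_k(t)=\omega_k\psi(t)/(1+\omega_kt)$. Apply Gaussian integration by parts to the vector field $f_k(t)Rz_k$ and sum over $k$. Since $\sum_k\omega_kz_k^\top Rz_k=n-\mu t$, we obtain
$$\mathbb E[\Phi(t)\psi(t)]=\sum_k\omega_k\,\mathbb E\big[f_k(t)z_k^\top R^2z_k+2f_k'(t)z_k^\top R^3z_k\big].$$
For the choices of $\psi$ below, all terms are integrable because $\mu>0$.

We have $|f_k|\le|\psi|/t$ and $|f_k'|\le(|\psi|+t|\psi'|)/t^2$. Also, $\operatorname{tr}(GR^{j+1})\le\operatorname{tr}R^j$. Hence
$$\big|\mathbb E[\Phi(t)\psi(t)]\big|\le\mathbb E|\psi(t)|+2\,\mathbb E\Big[\big(|\psi(t)|+t|\psi'(t)|\big)\frac{\operatorname{tr}R^2}{t^2}\Big].\tag{12}$$

By (11), $\Phi(t)\ge m(1-1/t)$. Taking $\psi(t)=t^j$ in (12) gives $(m-3-2j)\mathbb Et^j\le m\mathbb Et^{j-1}$. The cases $j=1,2,3$ prove the moment bound.

Next take $\psi(t)=\tanh(w^{-1}\log t)$ with $0<w\le1$. By (11), $\Phi\psi$ is nonnegative, and it is at least $mw/C$ when $|\log t|>w$. Restoring the scale, we get
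$$\mathbb P\big(|\log(\kappa t)|>w\big)\le C\Big(\frac1{mw}+\frac\epsilon{mw^2}\Big),\qquad\epsilon=\mathbb E\frac{\operatorname{tr}R^2}{t^2}\le1.\tag{13}$$

*Step 2: comparing three penalties.* For $j=0,1,2$, let $t_j$ and $s_j$ be the values of $t$ and $1/\kappa$ when $\mu$ is replaced by $\mu+j\sqrt m$. Then $\Phi(s_j)=-j\sqrt m\,s_j$, so (11) gives $s_j=1-\{j+o(1)\}m^{-1/2}$. Increasing the penalty does not decrease $m$. Therefore (13) gives
$$t_j=s_j+O_P(m^{-1/2}).\tag{14}$$
If $x_1,\dots,x_n$ are the eigenvalues of $\sqrt mR$, then
$$\sum_i\frac{x_i^2}{1+jx_i}=\frac{\sqrt m}j(t_0-t_j),\qquad j=1,2.\tag{15}$$
The right side is $O_P(1)$, so $\|R\|=O_P(m^{-1/2})$. At each of the three penalties we thus have $\operatorname{tr}R^2/t^2\le\|R\|/t\xrightarrow{P}0$, and so $\epsilon\to0$ by bounded convergence.

A second use of (13) now improves the error in (14) to $o_P(m^{-1/2})$. Both sums in (15) therefore tend to 1. Their difference is $\sum_ix_i^3/\{(1+x_i)(1+2x_i)\}$, so $\max_ix_i\xrightarrow{P}0$. It follows that $\sum_ix_i^2\xrightarrow{P}1$. ∎

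### 7.5 The Matrix $A$

Put $L=nD/m$, so that $\eta_k=h_k/\sqrt L$. For nonrandom weights $w_k\ge0$, the matrix $M=\sum_kw_k(z_kz_k^\top-I)$ satisfies
$$\begin{gathered}\|M\|=O_P\big(\sqrt n\|w\|+n\max_kw_k\big),\\ \operatorname{tr}M=O_P(\sqrt n\|w\|),\qquad\|M\|_F^2=\{1+o_P(1)\}n^2\|w\|^2.\end{gathered}\tag{16}$$
The first bound follows from Bernstein's inequality on a $1/4$-net of the sphere (Vershynin, 2018, Chapter 4). The others follow from Chebyshev's inequality. In particular, $\|M\|_F^2$ has mean $n(n+1)\|w\|^2$ and variance $O(n^3\|w\|^4)$.

The same net bound shows that
$$\|U^\top U-I\|\xrightarrow{P}0\quad\text{for }U=(z_1,\dots,z_r)/\sqrt n,\ \ r=o(n).\tag{17}$$

**Lemma 7.4.** *Let $\lambda\ge0$ and $m\to\infty$.*

(a) *We have $\|A\|_F^2/L\xrightarrow{P}1$ and $\big\|A-n^{-1}\sum_{k\le J}h_kz_kz_k^\top\big\|=o_P(\sqrt L)$.*

(b) *Suppose that $\eta_1\to0$. For a nonrandom unit vector $b\in\mathbb R^{K+1}$, let $z_b=\sum_kb_kz_k$ and $v=z_b/\|z_b\|$. Then*
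$$v^\top Av=\sum_kb_k^2h_k+o_P(h_1)+O_P(\sqrt L/n),\qquad\frac{v^\top A^2v}L=o_P(\eta_1)+O_P(1/n).$$

*Proof.* For each $N$, the weights $h_k$ are continuous at $\mu=0$, and so is $A$ almost surely. A zero penalty can therefore be replaced by a sufficiently small positive one. We assume $\mu>0$ and rescale so that $\kappa=1$. Then $t\xrightarrow{P}1$ by Lemma 7.3, and $A=-(n/t)R^\circ$. By passing to subsequences, it suffices to treat the following cases.

*Part (a) when $D/n$ is bounded away from zero.* Here $L=n^2/m-n\asymp n^2/m$. By Lemma 7.3,
$$\|A\|_F^2=\frac{n^2\operatorname{tr}R^2}{t^2}-n=L\{1+o_P(1)\},\qquad\|A\|\le1+\frac{n\|R\|}t=o_P(\sqrt L).$$
The matrix subtracted in (a) has norm $O_P(1)=o_P(\sqrt L)$ by (17).

*Part (a) when $D/n\to0$.* Here $L\sim D$. Choose $r=\lceil\sqrt{n(D+2)}\rceil$, so that $J\le r=o(n)$ and $h_{r+1}\le\sqrt{D/r}\to0$. Uniformly for $k>r$, we then have $\omega_k=\{1+o(1)\}h_k$. Define
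$$c=\frac1n\Big(\mu+\sum_{k>r}\omega_k\Big),\qquad E=\frac1{nc}\sum_{k>r}\omega_k(z_kz_k^\top-I),\qquad F=(I+E)^{-1}.$$
By (3), $c\to1$. By (16),
$$\|E\|=O_P(\sqrt{D/r}),\qquad\operatorname{tr}E=O_P(\sqrt{D/n}),\qquad\|E\|_F^2=\{1+o_P(1)\}\sum_{k>r}h_k^2.$$

Let $U$ be as in (17) and let $H=\operatorname{diag}(h_1,\dots,h_r)$, omitting any indices above $K$. The Woodbury identity gives
$$ncR=F-FUH^{1/2}\big\{c(I-H)+H^{1/2}U^\top FUH^{1/2}\big\}^{-1}H^{1/2}U^\top F.$$
Both $F$ and the matrix in braces equal $I+o_P(1)$ in operator norm. Moreover, $F=I-E+E^2F$, and $\|H^{1/2}MH^{1/2}\|_F\le\|M\|\|H\|_F$ for every $M$. Thus
$$\|ncR-(I-E-UHU^\top)\|_F=o_P(\sqrt D).$$
Since $\operatorname{tr}(E+UHU^\top)=O_P(\sqrt{rD})=o_P(\sqrt{nD})$, taking traceless parts yields
$$\|A-E-UHU^\top\|_F=o_P(\sqrt D).\tag{18}$$

By (17), $\|UHU^\top\|_F^2=\{1+o_P(1)\}\sum_{k\le r}h_k^2$. Given $E$, the cross term $\operatorname{tr}(EUHU^\top)$ has mean $\operatorname{tr}E\operatorname{tr}H/n$ and variance at most $2D\|E\|_F^2/n^2$, so it is $o_P(D)$. This proves the first claim. The second follows from (18), because $\|E\|=o_P(\sqrt D)$ and $h_{J+1}\le\sqrt{D/J}$.

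*Part (b) when $h_1\to0$.* Now $D\le nh_1=o(n)$. Define $c,E,F$ as above but with $r=0$. Then $c\to1$, $A=-F^\circ/(ct)$, and
$$\|E\|=O_P\big(\sqrt{D/n}+h_1\big)=o_P(1).$$
Hence $\|A\|^2/L=O_P(1/n+\eta_1^2)$, which proves the second claim.

For the first claim, let $z'$ be an independent $\mathcal N(0,I_n)$ vector, and put $w=z_b-z'$ and $\tilde z_k=z_k-b_kw$. The $\tilde z_k$ are i.i.d. $\mathcal N(0,I_n)$ and independent of $z_b$. Define $\tilde E$ and $\tilde F$ from them. With $\zeta=\sum_k\omega_kb_k\tilde z_k$, we have
$$nc(E-\tilde E)=\Big(\sum_k\omega_kb_k^2\Big)ww^\top+w\zeta^\top+\zeta w^\top .$$
Here $\|w\|=O_P(\sqrt n)$, $\|\zeta\|=O_P(h_1\sqrt n)$, $v^\top w=\sqrt n+O_P(1)$ and $v^\top\zeta=O_P(h_1)$. So $E-\tilde E$ has rank at most two and norm $O_P(h_1)$. The identity $\tilde F-F=\tilde F(E-\tilde E)F$ then gives
$$v^\top(\tilde F-F)^\circ v=\sum_kb_k^2h_k+o_P(h_1).$$
Finally, $v$ is uniform on the sphere and independent of $\tilde F$. By (5), $v^\top\tilde F^\circ v=O_P(\sqrt D/n)$.

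*Part (b) when $h_1$ is bounded away from zero.* Let $R_k$ and $R_{jk}$ be the resolvents with the indicated terms removed from $G$. Removing at most two terms lowers $\Phi$ by at most 2. By (11), the new root is $s=1+O(1/m)$ with $s\ge1$. The new value of $m$ is
$$\mu s+\sum_{i\text{ kept}}\frac{\omega_is}{(1+\omega_is)^2}\ge\frac{m-1/2}s .$$
Lemma 7.3 therefore applies along any sequence of removed indices. Its moment bound gives uniform integrability, so
$$\sup_k\mathbb E\big[(\operatorname{tr}R_k-1)^2+\operatorname{tr}R_k^2\big]\to0,\qquad\sup_{j\ne k}\mathbb E\operatorname{tr}R_{jk}^2\to0.$$

It follows that $q_k=z_k^\top R_kz_k\to1$ in $L^2$, uniformly in $k$. The Sherman–Morrison formula gives $Rz_k=R_kz_k/(1+\omega_kq_k)$. Since $x\mapsto x/(1+\omega_kx)$ is 1-Lipschitz on $[0,\infty)$, we get $z_k^\top Rz_k-(1-h_k)\to0$ in $L^2$, uniformly in $k$.

Applying the same formula twice gives $|z_j^\top Rz_k|\le|z_j^\top R_{jk}z_k|$ for $j\ne k$. Changing the sign of any $z_k$ leaves $R$ unchanged, so these off-diagonal terms are orthogonal for distinct unordered pairs. Hence
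$$\mathbb E\Big(\sum_{j\ne k}b_jb_kz_j^\top Rz_k\Big)^2\le2\sup_{j\ne k}\mathbb E\operatorname{tr}R_{jk}^2\to0.$$
Thus $z_b^\top Rz_b=1-\sum_kb_k^2h_k+o_P(1)$, which proves the first claim.

For the second, $A\preceq I$ implies $A^2\preceq\|A\|(2I-A)$. Part (a) and $\eta_1\to0$ give $\|A\|=o_P(\sqrt L)$. Therefore $v^\top A^2v/L=o_P(L^{-1/2})=o_P(\eta_1)$. ∎

### 7.6 Proofs of Theorems 4.1 and 4.2

Suppose that $m\to\infty$, and put $B=(A-aI)/\sqrt L$, with $a$ from Lemma 7.1. By (17), the matrices with columns $z_k/\sqrt n$ and $z_k/\|z_k\|$, for $k\le J$, are both within $o_P(1)$ in operator norm of one matrix with orthonormal columns $e_k$. Lemma 7.4(a) then verifies the hypotheses of Lemma 7.2(c). Together with Lemma 7.1, this proves the first statement of Theorem 4.1.

Suppose instead that $m$ is bounded. The ratio $\operatorname{tr}R^2/t^2$ is nonincreasing in $\mu$, because its derivative is $2\{(\operatorname{tr}R^2)^2-t\operatorname{tr}R^3\}/t^3\le0$. Hence $\|A\|_F$ is also nonincreasing in $\mu$. Comparing with the larger penalty at which $m=n/2$, Lemma 7.4(a) gives $\|A\|_F^2\ge n\{1+o_P(1)\}$. Since $A\preceq I$, Lemma 7.2(a) applies to $(A-aI)/\|A\|_F$. With Lemma 7.1, this gives $\sup_y\Delta(y)\le o_P(1)$. The supremum is nonnegative, because the gains along an orthonormal basis sum to zero. This completes the proof of Theorem 4.1.

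For Theorem 4.2, take $z_{K+1}$ to be the centered, standardized vector of population regression residuals, if these are nonzero. Then $y$ is proportional to $z_b$, where $b_k=\rho_k$ for $k\le K$. Lemmas 7.1, 7.2(b) and 7.4(a) give
$$\Delta(y)=\{c_p+o_P(1)\}\,v^\top Bv+O_P(v^\top B^2v)+O_P(N^{-9/8}).$$
Since $a/\sqrt L=O_P(1/n)$, the result follows from Lemma 7.4(b). ∎

### 7.7 Proof of Corollary 4.1

By (17), $\sup_y\sum_{k\le J}\hat\rho_k(y)^2=1+o_P(1)$. If $\eta_1\to0$, then Theorem 4.1 and (10), applied along subsequences, give $\sup_y\Delta(y)\xrightarrow{P}0$.

Conversely, suppose that $\eta_1$ is bounded away from zero along a subsequence. There $m=n\sum_k\eta_k^2\to\infty$. By Chebyshev's inequality, $\mathbb P(q-C<Q\le q)\ge p/2$ for some $C$. Then (9) gives $1-d_1\ge\frac12e^{-C/(2\eta_1)}$. By Theorem 4.1, $\Delta(z_1)\ge1-d_1+o_P(1)$, which stays away from zero.

Finally, let $\lambda=0$. If $K\le n$, then $\eta_1^2=1/K-1/n$. If $K>n$, then $\sum_kh_k=n$, so $D\ge n^2/K$ and $\eta_1^2\le(K-n)/n^2$. Both bounds tend to zero when $1\ll K\ll N^2$. ∎

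### 7.8 Proof of Theorem 4.3

We first show that the design is $r$-benign if and only if
$$\eta_k\to r^{-1/2}\quad\text{for all }k\le r.\tag{19}$$
If (19) holds, then $m/n\to1$, $\eta_{r+1}\to0$, and $Q-r^{-1/2}\sum_{k\le r}(Z_k^2-1)\to0$ in mean square. By (8), $d_k\to\nu_r$ for $k\le r$. Theorem 4.1 and (10) then show that the design is $r$-benign.

Conversely, suppose that it is $r$-benign. Corollary 4.1, applied along subsequences, gives $\liminf\eta_1>0$, so $m\to\infty$. Taking $y=z_k$ in Theorem 4.1 gives $d_k\to\nu_r$ for $k\le r$.

Pass to a subsequence on which $\eta_k\to\eta_k^*$ for $k\le r$ and on which $Q-\sum_{k\le r}\eta_kZ_k^2$ converges in law to some $Y$. This limit is independent of $Z_1,\dots,Z_r$. Fourth moments are bounded, so $\operatorname{Var}Y=2(1-\sum_{k\le r}\eta_k^{*2})$. The event
$$\Big\{\sum_{k\le r}\eta_k^*Z_k^2+Y\le q\Big\}$$
has probability $p$, and by (8) the conditional mean of $\sum_{k\le r}Z_k^2$ on it is $r\nu_r$. By the Neyman–Pearson lemma, this is the minimum over events of probability $p$, and only a centered ball in $(Z_1,\dots,Z_r)$ attains it, up to null sets.

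The conditional probability of the event given $Z_1,\dots,Z_r$ is thus almost surely 0 or 1, and both values occur. Since $\sum_{k\le r}\eta_k^*Z_k^2$ has a positive density on $(0,\infty)$, the distribution function of $Y$ must jump from 0 to 1. Hence $Y$ is constant and $\sum_{k\le r}\eta_k^{*2}=1$. The resulting region is a ball only if the $\eta_k^*$ are equal. This proves (19).

By the definition of $\eta_k$, (19) is equivalent to
$$h_r/h_1\to1\quad\text{and}\quad h_r^{-2}\sum_{k>r}h_k^2\to0.\tag{20}$$
Each of (20) and (ii) implies $\kappa\sim\kappa_r$:

- Under (20), $h_{r+1}\to0$, so $\omega_{r+1}=o(\kappa)$. Then (3) reads $n=\{1+o(1)\}(\mu+T_r)/\kappa+O(1)$.
- Under (ii), $\omega_{r+1}\le\sqrt{S_r}=o(\kappa_r)$. For each fixed $c>0$, the left side of the first equation in (3), evaluated at $c\kappa_r$, is $\{1+o(1)\}n/c$. It is decreasing in $\kappa$, which gives the claim.

In either case,
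$$h_r^{-2}\sum_{k>r}h_k^2\sim S_r\Big(\frac1{\omega_r}+\frac1{\kappa_r}\Big)^2,\qquad1-\frac{h_r}{h_1}=\{1+o(1)\}\Big(1-\frac{\omega_r}{\omega_1}\Big)\frac{\kappa_r}{\omega_r+\kappa_r}.$$
Thus (20) is equivalent to (i)–(iii). ∎

### 7.9 Proof of Corollary 4.2

For every penalty, $h_k/h_1\ge\omega_k/\omega_1$. Hence $\eta_1^2\le h_1^2/D\le\omega_1^2/S_1\to0$, and Corollary 4.1 gives the first claim.

By (16), $\|G-T_1I-\omega_1z_1z_1^\top\|=o_P(n\omega_1)$. The leading unit eigenvector $e$ of $G$ therefore satisfies $\|ee^\top-z_1z_1^\top/\|z_1\|^2\|\xrightarrow{P}0$. Rerandomization on this component uses the criterion matrix $ee^\top-I/n$. Apply Lemma 7.1, and then Lemma 7.2(c) with weights $(1,0,0,\dots)$. ∎

### 7.10 Proof of Corollary 5.1

Here $\omega_1=1+(K-1)\gamma$, the other eigenvalues equal $1-\gamma$, and $\rho_1^2=\rho^2$. If $K<n$, then $m=n-K$ and $\eta_1^2=1/K-1/n$.

If $K>n$, then $h_2=(n-h_1)/(K-1)$. Thus $h_1/(1-h_1)\ge(\omega_1/\omega_2)h_2\ge\gamma(n-1)$, so $h_1\to1$. Moreover,
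$$D=h_1^2+\frac{(n-h_1)^2}{K-1},\qquad m=h_1(1-h_1)+\frac{(n-h_1)(K-1-n+h_1)}{K-1}.$$
In the range (a), these give $D\sim n^2/K$, $m\sim n(K-n)/K$ and $\eta_1^2\sim(K-N)/N^2$.

On both sides of $K=N$, we therefore have $m\to\infty$, $\eta_1^2\sim1/K_*-1/N\to0$ and $N\eta_1\to\infty$. Theorem 4.2 proves (a).

In (b), $h_2\to0$, $\sum_{k\ge2}h_k^2\to1/\xi$ and $D/n\to0$. By the central limit theorem, $(\sqrt L\,Q,Z_1)$ converges in law to $(Z_1^2-1+\sqrt{2/\xi}\,Z_0,\ Z_1)$. Since $\hat\rho_1(y)^2=\rho^2+o_P(1)$, the result follows from Theorem 4.1, (8) and (10). ∎
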